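\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\numberwithin{equation}{section}
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Thm}[Lem]{Theorem}
\newtheorem{Prop}[Lem]{Proposition}
\newtheorem{Cor}[Lem]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Lem]{Definition}
\newtheorem{Rem}[Lem]{Remark}
\newtheorem{Ex}[Lem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\sign}{\operatorname{sign}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Gaussian fields whose likelihood on a bounded domain is local}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A regression model $Z=m_1g_1+\dots+m_pg_p+X$, with $X$ a stationary Gaussian
field, is observed on a compact domain $G\subset\R^d$. We ask when its
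likelihood is local, that is, given by differential expressions on $G$ and its
boundary, as it is for the planar Ornstein--Uhlenbeck sheet. We find an
explicit local formula, in every dimension, when the spectral density is the
reciprocal of a product of factors $|i\theta_j\cdot\xi+\lambda_j|^2$ and $G$
satisfies a convexity condition relative to the directions $\theta_j$. The main
result is the converse: a stationary Gaussian field whose likelihood is local
on a single smooth convex body has there the law of one of these fields. For
Markov fields we determine all pairs of a field and a $C^1$ domain with a local
likelihood. In the plane we also treat convex domains with corners.
\end{abstract}

\section{Introduction}

The Ornstein--Uhlenbeck sheet is the simplest stationary Gaussian field with a
Markov property. It is the centred field on $\R^d$ with covariance
\begin{equation}\label{sheet}
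K(x)=\sigma^2\prod_{j=1}^d\frac{e^{-\alpha_j|x_j|}}{2\alpha_j},
\qquad \sigma,\alpha_j>0,
\end{equation}
and a deterministic rescaling of the axes and of the field turns it into the
Wiener sheet. More generally, stationary Gaussian fields whose spectral density
is the reciprocal of a polynomial are Markov \citep{pitt,rozanov}. They are
widely used in spatial statistics because their inverse covariance is a
differential operator \citep{lrl}.

Let $X$ be a stationary Gaussian field with covariance $K$, and suppose that
\begin{equation}\label{model}
Z(x)=m_1g_1(x)+\dots+m_pg_p(x)+X(x)
\end{equation}
is observed on a compact set $G$, the functions $g_k$ being known. Let $H(G)$
be the reproducing kernel Hilbert space of $K(x-y)$, $x,y\in G$, with inner
product $\langle\cdot,\cdot\rangle_G$. The Fisher information for
$\mathbf m=(m_1,\dots,m_p)^\top$ is the matrix $(\langle g_k,g_\ell\rangle_G)$,
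and finding the maximum likelihood estimator (MLE) amounts to computing this
inner product \citep{parzen}.

For an autoregressive process on an interval, the inner product is the integral
of a differential expression plus terms at the two endpoints
\citep{grenander,hajek}. For $d\ge2$ the unobserved part of the space usually
couples distant points of $\partial G$, even when $X$ is Markov, and one has to
solve an exterior boundary value problem. This is the edge effect, familiar
since \citet{whittle}. For Mat\'ern fields, \citet{ds} choose Robin boundary
conditions that remove it for the exponential covariance in one dimension, but
only reduce it in two and three.

The planar sheets are an exception. \citet{arato} found the MLE of the shift of
a Wiener sheet on a curved domain. \citet{bpz03,bpz04,bpz11} used discrete
approximation to treat Ornstein--Uhlenbeck sheets on rectangles and Wiener
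sheets on more general domains. \citet{bs} gave the likelihood of \eqref{model}
for both kinds of sheet on domains bounded by four monotone arcs. In their
information matrix, every term multiplies derivatives of $g_k$ and $g_\ell$
taken at the same point. No coupling along the boundary occurs.

Related facts are known in other settings. \citet{pickard} constructed
stationary lattice fields that remain Markov on rectangles, and \citet{gw} and
\citet{gi} characterized Fej\'er--Riesz factorizations in two variables through
covariance matrices on rectangles. The non-Gaussian polygonal fields of
\citet{as} have explicit consistent laws on all planar convex sets. For
$K(x)=e^{-\|x\|_1}$, the number $\langle1,1\rangle_G$ is the magnitude of $G$
in the $\ell_1$ metric \citep{l13}. It was computed for convex bodies and for
$\ell_1$-convex unions of grid cubes by \citet{lm}.

Here we determine which fields and domains admit a formula of the kind found by
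Baran and Sikolya. Theorem~\ref{formula} gives one, in any dimension, for
fields obtained from white noise by Ornstein--Uhlenbeck filters in finitely
many arbitrary directions. Theorem~\ref{rigid}, the main result, shows that on
a smooth convex body there are no other examples among all stationary Gaussian
fields. Theorem~\ref{pairs} identifies the admissible smooth domains, and
Theorem~\ref{corners} describes the additional planar examples that corners
allow. Section~3 contains examples, and all proofs are collected in the
Appendix.

\section{Models and estimators}

Throughout, $X$ is real, centred, stationary and Gaussian, with continuous
covariance $K$. Function spaces are complex. A constant coefficient
differential operator $B$ is identified with its symbol, defined by
$Be^{iz\cdot x}=B(z)e^{iz\cdot x}$, and $B^*$ is its formal adjoint. We call
$X$ a \emph{Markov field} if, for a polynomial $Q\ge0$,
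\begin{equation}\label{markov}
K(x)=\frac1{(2\pi)^d}\int_{\R^d}\frac{e^{i\xi\cdot x}}{Q(\xi)}\,d\xi .
\end{equation}

A \emph{domain} is a nonempty compact set $G$, with interior $\Omega$, that has
the segment property: each boundary point has a neighbourhood $V$ and a vector
$v$ such that $(G\cap V)+tv\subset\Omega$ for $0<t<1$. We do not assume that
$G$ is connected. Convex bodies and the sets of \citet{bs} are domains. So are
\emph{$C^1$ domains}, the compact sets that are the subgraph of a $C^1$
function near each boundary point.

\begin{Def}
The likelihood of $X$ on $G$ is \emph{local} if $H(G)$ contains the
restrictions of all functions in $C^\infty(\R^d)$, and $\langle f,g\rangle_G=0$
whenever $f,g\in C^\infty(\R^d)$ have disjoint supports.
\end{Def}

Equivalently, the inverse covariance on $G$ is a differential operator whose
coefficients are distributions carried by $G$ (Lemma~\ref{operator}). This
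allows integrals over $G$, integrals over its boundary and terms at single
points, with derivatives of any order.

\begin{Def}
Let $\Theta=(\theta_1,\dots,\theta_n)$ be unit vectors spanning $\R^d$, with
repetitions allowed. A Markov field is \emph{zonotopal} with directions
$\Theta$ if
\begin{equation}\label{zono}
Q(\xi)=\sigma^{-2}\prod_{j=1}^n|i\theta_j\cdot\xi+\lambda_j|^2,
\qquad \sigma>0,\quad\Re\lambda_j>0.
\end{equation}
A compact set is \emph{$\Theta$-convex} if its intersection with each zonotope
$x+J_1\theta_1+\dots+J_n\theta_n$, where $x\in\R^d$ and the $J_j$ are compact
intervals, is connected or empty.
\end{Def}

The $\lambda_j$ may be complex, provided that $Q$ is even. The sheet
\eqref{sheet} is zonotopal with the coordinate directions. Convex sets are
$\Theta$-convex for every $\Theta$, and the sets of \citet{bs} are
$\Theta$-convex for the coordinate directions.

Write $\partial_\theta=\theta\cdot\nabla$ and put
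\begin{gather*}
q_j^+=q_j^0=\partial_{\theta_j}+\lambda_j,\qquad
q_j^-=(q_j^+)^*=-\partial_{\theta_j}+\bar\lambda_j,\\
I_+=(-\infty,0],\qquad I_-=[0,\infty),\qquad I_0=\R.
\end{gather*}
For $\eps\in\{+,-,0\}^n$ let $n_0(\eps)$ be the number of zero entries, and let
\[
P_\eps=\sigma^{-1}\prod_{j=1}^nq_j^{\eps_j},\qquad
G_\eps=G+\sum_{j=1}^nI_{\eps_j}\theta_j .
\]
Then $P_\eps^*P_\eps=Q$, so each $P_\eps X$ is a (possibly complex) white
noise, against which square integrable functions can be integrated.

\begin{Thm}\label{formula}
Let $X$ be zonotopal with directions $\Theta$, and let $G$ be a $\Theta$-convex
domain. Then the likelihood of $X$ on $G$ is local. Let $g_1,\dots,g_p$ be real
continuous functions in $L^2(\R^d)$ with $\int Q|\hat g_k|^2<\infty$, linearly
independent on $G$. The laws of $Z$ and $X$ on $G$ are equivalent, and
\[
\frac{d\mathsf P_Z}{d\mathsf P_X}(Z)
=\exp\Big\{\zeta^\top\mathbf m-\frac12\mathbf m^\top A\mathbf m\Big\},
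\]
where
\begin{align}
A_{k,\ell}&=\sum_{\eps\in\{+,-,0\}^n}(-1)^{n_0(\eps)}
 \int_{G_\eps}\overline{P_\eps g_k}\,P_\eps g_\ell\,dx,\label{A}\\
\zeta_k&=\sum_{\eps\in\{+,-,0\}^n}(-1)^{n_0(\eps)}
 \int_{G_\eps}\overline{P_\eps g_k}\,P_\eps Z\,dx.\label{zeta}
\end{align}
Both sums depend only on the values of the regressors and of $Z$ on $G$. The
MLE is $\widehat{\mathbf m}=A^{-1}\zeta$, and its law is
$\mathcal N(\mathbf m,A^{-1})$.
\end{Thm}

Every real element of $H(G)$ has an extension of the required kind. A smooth
regressor can simply be multiplied by a cutoff function. For a constant mean
the formula has a geometric form.

\begin{Cor}\label{mean}
For $X$ and $G$ as in Theorem~\ref{formula}, the MLE in the model $Z=m+X$ has
variance
\[
\frac{\sigma^2}{\prod_j|\lambda_j|^2\;\vol(G+\mathcal Z)},\qquad
\mathcal Z=\sum_{j=1}^n[-r_j,r_j]\,\theta_j,\quad r_j=\Re\frac1{\lambda_j}.
\]
\end{Cor}

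Thus the usual large-domain approximation $\int K/\vol(G)$ becomes exact when
$G$ is enlarged by one fixed zonotope.

\begin{Rem}
The Wiener sheet can be written as $W(x)=(x_1\cdots x_d)^{1/2}X(\frac12\log x)$,
where $X$ has covariance $e^{-\|x\|_1}$ and the logarithm acts on each
coordinate. This substitution preserves boxes. Suppose that
$G\subset(0,\infty)^d$ is $\Theta$-convex for the coordinate directions and
that $\frac12\log G$ is a domain. Then \eqref{A} and \eqref{zeta} hold for $W$,
with integration over $G_\eps\cap(0,\infty)^d$ and
$P_\eps=\prod_j(\partial_j-\one_{\{\eps_j=-\}}/x_j)$. This extends Theorem 2.1
of \citet{bs} to all dimensions.
\end{Rem}

We turn to the converse. No Markov property or spectral density is assumed in
the next theorem, and the hypothesis concerns one domain only.

\begin{Thm}\label{rigid}
Suppose that the likelihood of $X$ is local on some $C^1$ domain $G$. Then $K$
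agrees near the origin with the covariance $K_0$ of a zonotopal field. If $G$
is $\Theta$-convex for the directions of that field, then $K=K_0$ on $G-G$.

In particular, the likelihood of a stationary Gaussian field on a convex $C^1$
domain is local if and only if its law on that domain is the law of a zonotopal
field.
\end{Thm}

For Markov fields, the condition on the domain is also necessary.

\begin{Thm}\label{pairs}
Let $X$ be a Markov field and $G$ a $C^1$ domain. The likelihood of $X$ on $G$
is local if and only if $X$ is zonotopal and $G$ is $\Theta$-convex for its
directions.
\end{Thm}

\begin{Rem}
For $d\ge2$, no isotropic field has a local likelihood on any $C^1$ domain.
Indeed, the germ of $K$ at the origin determines $Q$ (Lemma~\ref{operator}),
and \eqref{zono} is not rotation invariant. So no local boundary terms, of
whatever order, can remove the edge effect of an isotropic model.
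\end{Rem}

\begin{Rem}
The global conclusion of Theorem~\ref{rigid} needs some assumption on $G$. Let
$k(t)=e^{-|t|}$ for $|t|\le1$ and $k(t)=e^{-1}(2-|t|)_+$ otherwise. By
P\'olya's criterion, $K(x)=\prod_jk(x_j)$ is a covariance. Its likelihood is
local on the union of two small distant balls, but $K\ne K_0$ on $G-G$. We
leave open whether a non-Markov field can behave in this way on a connected
nonconvex domain.
\end{Rem}

Corners allow further examples. Call a polynomial $Q>0$ \emph{tempered} if
\begin{equation}\label{tempered}
Q(\xi+\eta)\le C(1+|\eta|)^NQ(\xi),\qquad\xi,\eta\in\R^d,
\end{equation}
for some $C$ and $N$. Positive elliptic polynomials and the polynomials
\eqref{zono} are tempered. We say that $Q$ \emph{factorizes in the direction}
$\nu$ if $Q=|P|^2$ on $\R^d$ for a polynomial $P$ such that $P(\xi-it\nu)\ne0$
for all $\xi\in\R^d$ and $t\ge0$.

\begin{Thm}\label{corners}
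Let $X$ be a Markov field on $\R^2$ with tempered $Q$, and let $G$ be any
convex body. The likelihood of $X$ on $G$ is local if and only if $Q$
factorizes in the direction of the outer normal at every boundary point where
$G$ has a unique supporting line.
\end{Thm}

\section{Examples}

\begin{Ex}
Take the planar sheet \eqref{sheet} with parameters $\alpha,\beta$, and a
domain of \citet{bs} with width $w$ and height $h$. The zonotope $\mathcal Z$
is a rectangle with sides $2/\alpha$ and $2/\beta$. By Corollary~\ref{mean},
the Fisher information for a constant mean is
\[
\frac{\alpha\beta}{\sigma^2}\big(4+2\alpha w+2\beta h+\alpha\beta\vol(G)\big).
\]
This agrees with the density in their Theorem 2.3.
\end{Ex}

\begin{Ex}
Take three planar directions at angles $0$, $\pi/3$ and $2\pi/3$, with
$\lambda_j=\sigma=1$. This field is differentiable in mean square, and
$\mathcal Z$ is a regular hexagon of side $2$. On a disc of radius $r$, the MLE
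of the mean has variance
\[
\frac1{\pi r^2+12r+6\sqrt3}.
\]
As $r\to0$ this tends to $1/(6\sqrt3)$, which is the value of $K(0)$ given by
\eqref{markov}.
\end{Ex}

\begin{Ex}
Let $Q=|P|^2$ with $P=(\partial_1+1)(\partial_2+1)-\gamma$ and $0<\gamma<1$, a
hyperbolic model of \citet{heine}. Since $Q$ is comparable to
$(1+\xi_1^2)(1+\xi_2^2)$, it is tempered. It factorizes, through $P$ or $P^*$,
in every direction with $\nu_1\nu_2\ge0$. By Theorem~\ref{corners}, the
likelihood is local on rectangles parallel to the axes and on the triangle
$\{x_1,x_2\ge0,\ x_1+x_2\le1\}$. As $P$ is irreducible, Theorem~\ref{pairs}
shows that it is local on no $C^1$ domain.
\end{Ex}

\appendix
\section{Appendix}

\subsection{Proofs of Theorem~\ref{formula} and Corollary~\ref{mean}}

First let $X$ be any Markov field with tempered $Q$. Such a $Q$ is bounded away
from zero, since the maxima of a nonzero polynomial over unit balls are. Let
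$H$ and $H'$ be the Hilbert spaces of tempered distributions with squared norms
$(2\pi)^{-d}\int Q|\hat u|^2$ and $(2\pi)^{-d}\int|\hat T|^2/Q$. Then $H$ is
the reproducing kernel space of $K$ on $\R^d$, and $C_c^\infty$ is dense in it.
The map $T\mapsto K*T$ is an isometry of $H'$ onto $H$ with inverse $Q$, and
$\langle K*T,u\rangle_H=T(\bar u)$. For a closed set $D$, let $\Pi_D$ be the
orthogonal projection of $H$ onto
\[
H_D=\{K*T:\ T\in H',\ \supp T\subset D\}.
\]

\begin{Lem}\label{density}
Let $G$ be a domain and $V$ an open set. Every $T\in H'$ supported in $G\cap V$
is a limit in $H'$ of functions in $C_c^\infty(\Omega\cap V)$. If also $K*T=0$
on $\Omega\cap V$, then $T=0$. Moreover,
$\langle f,g\rangle_G=\langle\Pi_Gf,g\rangle_H$ for $f,g\in H$.
\end{Lem}

\begin{proof}
By \eqref{tempered} and Young's inequality, multiplication by a test function
is bounded on $H'$. Split $T$ by a partition of unity, translate each piece
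slightly into $\Omega$ by the segment property, and mollify. This gives the
approximating functions. If $K*T=0$ on $\Omega\cap V$, then $T$ is orthogonal
to them, so $T=0$. The approximation also shows that $H_G$ is the closed span
of the functions $K(\cdot-x)$, $x\in G$, which gives the last assertion.
\end{proof}

Now let $X$ and $G$ be as in Theorem~\ref{formula}. We use an
inclusion--exclusion of Brianchon--Gram type, close in spirit to the valuation
arguments of \citet{l12} and \citet{lm}.

For closed intervals $J_1,\dots,J_n$, let $\chi(J_1,\dots,J_n)$ be the
indicator function of $G+\sum J_j\theta_j$. It equals $1$ at $x$ exactly when
the set
\[
\Big\{t\in J_1\times\dots\times J_n:\ x-\sum t_j\theta_j\in G\Big\}
\]
is nonempty. This set is connected. For compact intervals, it is compact and
maps continuously, with convex fibres, onto a connected set. In general it is
an increasing union of such sets. Hence, if $J'$ and $J''$ have exactly one
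common point $a$, then in each argument
\begin{equation}\label{valuation}
\chi(\dots,J',\dots)+\chi(\dots,J'',\dots)
=\chi(\dots,J'\cup J'',\dots)+\chi(\dots,\{a\},\dots).
\end{equation}
Extend $\chi$ multilinearly to formal linear combinations of intervals. By
\eqref{valuation}, the formal combination $I_++I_--I_0$ may be replaced by
$\{0\}$ in any argument. Therefore
\begin{equation}\label{gram}
\sum_\eps(-1)^{n_0(\eps)}\one_{G_\eps}=\one_G,
\qquad\text{while}\qquad\sum_\eps(-1)^{n_0(\eps)}=1.
\end{equation}
Consider the differential operator with distribution coefficients
\begin{equation}\label{L0}
L_0=\sum_\eps(-1)^{n_0(\eps)}P_\eps^*\one_{G_\eps}P_\eps .
\end{equation}

We claim that $L_0$ vanishes outside $G$. Let $x\notin G$. By \eqref{gram}, $x$
does not lie in all the $G_\eps$. Hence $x\notin G_\eta$ for some
$\eta\in\{+,-\}^n$, and $G_\eta$ is closed. If $\eps_j=0$, then $\one_{G_\eps}$
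commutes with $\partial_{\theta_j}$. So in that term of \eqref{L0} we may
replace $q_j^0$ by $q_j^{-\eta_j}$. Collecting terms gives
\[
L_0=\sum_{\kappa\in\{+,-\}^n}P_\kappa^*\,
\chi(a_1^\kappa,\dots,a_n^\kappa)\,P_\kappa,
\]
where $a_j^\kappa=I_{\eta_j}$ if $\kappa_j=\eta_j$, and $a_j^\kappa$ is the
formal difference $I_{-\eta_j}-I_0$ otherwise. This difference may be replaced
by $\{0\}-I_{\eta_j}$. Thus each $\chi(a_1^\kappa,\dots,a_n^\kappa)$ is a
combination of indicators of subsets of $G_\eta$, and it vanishes near $x$.
This proves the claim.

The operator $\Pi f=K*L_0f$ is bounded and self-adjoint on $H$, since
\begin{equation}\label{form}
\langle\Pi f,g\rangle_H=\sum_\eps(-1)^{n_0(\eps)}
\int_{G_\eps}P_\eps f\,\overline{P_\eps g}\,dx .
\end{equation}
By the claim, its range lies in $H_G$. The inverse of $q_j^\pm$ is convolution
with a finite measure on the ray $\pm[0,\infty)\theta_j$. So for
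$\psi\in C_c^\infty(\Omega)$, the function
$P_\eps(K*\psi)=(P_\eps^*)^{-1}\psi$ is supported in $G_\eps$. It follows from
\eqref{gram} that $L_0(K*\psi)=\psi$. By Lemma~\ref{density}, $\Pi$ is the
identity on $H_G$. Hence $\Pi=\Pi_G$, and \eqref{form} equals
$\langle f,g\rangle_G$. This proves locality and identifies \eqref{A} with
$\langle g_k,g_\ell\rangle_G$.

The distribution $L_0g_k=Q\Pi_Gg_k$ is real, and \eqref{zeta} is the result of
applying it to $Z$. By Lemma~\ref{density}, $\zeta_k$ is the mean square limit
of $\int\psi_iZ\,dx$, where $\psi_i\in C_c^\infty(\Omega)$ tends to $L_0g_k$ in
$H'$. It is therefore determined by $g_k$ and $Z$ on $G$. Under $\mathsf P_X$
its covariance with the observation at $x\in G$ is $\Pi_Gg_k(x)=g_k(x)$. The
Cameron--Martin theorem now gives the density and shows that $\zeta$ has the
law $\mathcal N(A\mathbf m,A)$ under $\mathsf P_Z$. This proves
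Theorem~\ref{formula}. \qed

\medskip
For Corollary~\ref{mean} we need $\langle1,1\rangle_G$, the total mass of
$L_01$. In $L_01$, the $j$th argument of $\chi$ contributes
\[
\lambda_jq_j^-I_++\bar\lambda_jq_j^+I_--|\lambda_j|^2I_0
=|\lambda_j|^2\{0\}-\lambda_j\partial_{\theta_j}I_+
+\bar\lambda_j\partial_{\theta_j}I_-,
\]
where the derivatives act on $x$. Translating $x$ by $h\theta_j$ has the same
effect as translating the $j$th interval by $-h$. Replace the derivatives by
difference quotients and use \eqref{valuation}. This shows that $L_01$ is the
distributional limit, as $h\downarrow0$, of $\sigma^{-2}\chi(a_1,\dots,a_n)$
with
\[
a_j=|\lambda_j|^2\{0\}+\frac{\lambda_j}h\big([0,h]-\{0\}\big)
+\frac{\bar\lambda_j}h\big([-h,0]-\{0\}\big).
\]
These functions have uniformly bounded supports. The function
$v(h_1,\dots,h_n)=\vol(G+\sum[0,h_j]\theta_j)$ is monotone, so by
\eqref{valuation} it is affine in each variable. Integration gives
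\[
\langle1,1\rangle_G
=\sigma^{-2}\prod_j\Big(|\lambda_j|^2
+2\Re\lambda_j\frac{\partial}{\partial h_j}\Big)v\,\Big|_{h=0}
=\sigma^{-2}\prod_j|\lambda_j|^2\;v(2r_1,\dots,2r_n).
\]
This proves Corollary~\ref{mean}. \qed

\subsection{Factorization at a boundary point}

A real vector $\nu\ne0$, and any hyperplane normal to it, is
\emph{characteristic} for $B$ if the principal part of $B$ vanishes at $\nu$.
We use Holmgren's theorem in the following form
\citep[Theorem 8.6.8]{hormander}. Let $Y\subset Y'$ be open convex sets, and
suppose that every characteristic hyperplane meeting $Y'$ also meets $Y$. Then
a distribution solution of $Bu=0$ in $Y'$ that vanishes in $Y$ vanishes in
$Y'$.

For a unit vector $\nu$, write $y=y'+y_\nu\nu$ with $y'\perp\nu$. We say that a
distribution \emph{lies behind} $\nu$ if, near the origin, its support is
contained in a cone $\{y_\nu\le-\eta|y'|\}$ with $\eta>0$.

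\begin{Lem}\label{holmgren}
Let $\nu$ be noncharacteristic for $B$. There is $\eta\in(0,\frac12)$ with the
following property. Let $r>0$ and let $u$ vanish on
$Y_r=\{|y'|<r,\ \eta r<y_\nu<2\eta r\}$.

{\rm(a)} If $Bu=0$ for $|y|<2r$, then $u=0$ for $|y|<\eta r$.

{\rm(b)} If $Bu=0$ for $0<|y|<2r$, then $u$ lies behind $\nu$.
\end{Lem}

\begin{proof}
Let $U\subset\{|y|<\eta r\}$ be an open ball, and let $Y'$ be the convex hull
of $Y_r\cup U$. Suppose that a hyperplane $\{\omega\cdot y=c\}$, $|\omega|=1$,
meets $Y'$, while $\omega\cdot y>c$ on $Y_r$. Then
$-\eta r\le c\le2\eta r-r|\omega'|$, so $|\omega'|\le3\eta$. For small $\eta$,
such an $\omega$ is noncharacteristic. Holmgren's theorem gives (a). For (b),
take $U$ inside $\{y_\nu>-\eta|y'|\}$. Since $Y_r\subset\{y_\nu>\eta|y'|\}$, we
then have $0\notin Y'$, and again $u=0$ on $U$.
\end{proof}

We work with operators $M=\sum_{|\alpha|\le N}t_\alpha\partial^\alpha$ with
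distribution coefficients, acting on smooth functions. This class is closed
under adjoints and under composition on either side with a constant coefficient
operator $B\ne0$. Principal symbols multiply under such composition. Hence
orders add, and $B$ can be cancelled on either side. For a test function
$\varphi$ put $M_\varphi=\sum t_\alpha(\varphi)\partial^\alpha$. If $B$ divides
$M_\varphi$ for all $\varphi\in C_c^\infty(V)$, then $M=M'B$ in $V$. The
coefficients of $M'$ are linear combinations of those of $M$, because division
by $B$ is linear.

Put $\tilde u(y)=\overline{u(-y)}$. Then $\tilde K=K$ and
$\widetilde{Bu}=B^*\tilde u$.

\begin{Lem}\label{operator}
Suppose that the likelihood of $X$ on a domain $G$ is local.

{\rm(a)} There is an operator $L=L^*$ of the above form, with coefficients
supported in $G$, such that $\langle f,g\rangle_G=(Lf)(\bar g)$ for smooth
$f,g$. Also $L(K*\psi)=\psi$ for $\psi\in C_c^\infty(\Omega)$, and $K*Lf=f$ in
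$\Omega$.

{\rm(b)} If $V,Y$ are open, $V-Y\subset\Omega$ and $\varphi\in C_c^\infty(V)$,
then $L_\varphi K=(\int\varphi)\,\delta$ in $Y$.

{\rm(c)} In $\Omega$, $L$ equals a constant coefficient operator $Q=Q^*$ of
positive order, and $QK=\delta$ near the origin. If $\Lambda K=R\delta$ near
the origin for constant coefficient operators $\Lambda,R$, then $\Lambda=RQ$.
\end{Lem}

\begin{proof}
(a) Restriction from $C^\infty(\R^d)$ to $H(G)$ is continuous by the closed
graph theorem. So the inner product has a distribution kernel, and locality
puts its support in the diagonal of $G\times G$. A compactly supported
distribution carried by a linear subspace is a finite sum of transversal
derivatives of distributions on that subspace
\citep[Theorem 2.3.5]{hormander}. This gives $L=\sum t_\alpha\partial^\alpha$.
The other assertions follow from the symmetry of the inner product and the
reproducing property $\langle K*\psi,g\rangle_G=\int\psi\bar g$.

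(b) The identity $L(K*\psi)=\psi$ says that
$\sum t_\alpha\otimes\partial^\alpha K$ and $1\otimes\delta$ agree on all test
functions $\varphi(x)\psi(x-y)$. Hence they agree on
$\{(x,y):x-y\in\Omega\}$.

(c) Apply (b) to a small ball $V$ in $\Omega$ and a small ball $Y$ about the
origin. Taking $\int\varphi=1$ gives an operator $Q$ with $QK=\delta$ near $0$.
Its order is positive because $K$ is continuous. If $\Lambda K=R\delta$ near
$0$, then applying $Q$ gives $\Lambda\delta=RQ\delta$. In particular
$L_\varphi=(\int\varphi)Q$ for every $\varphi$ supported in such a ball $V$.
Thus $L=Q$ in $\Omega$.
\end{proof}

\begin{Prop}\label{factor}
In the setting of Lemma~\ref{operator}, let $\nu$ be a unit vector that is
noncharacteristic for $Q$, and let $x_0$ maximize $\nu\cdot x$ over $G$.
Suppose that $G$ is a $C^1$ domain, or that $G$ is convex with a unique
supporting hyperplane at $x_0$. Then $Q=cBB^*$ for a constant $c$ and a
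constant coefficient operator $B$ such that $BK$ lies behind $\nu$.
\end{Prop}

\begin{proof}
The operators $\Lambda$ such that $\Lambda K$ lies behind $\nu$ form a
polynomial ideal $\mathcal I$ containing $Q$. Let $B$ be the greatest common
divisor of its elements. It divides $Q$, so $\nu$ is noncharacteristic for $B$
and $B^*$.

The assumption at $x_0$ gives $x_0-\overline{Y_r}\subset\Omega$ for all small
$r$. Fix a small $r$ and a neighbourhood $V$ of $x_0$ with
$V-Y_r\subset\Omega$. For $\varphi\in C_c^\infty(V)$, the distribution
$L_\varphi K$ vanishes on $Y_r$ and is annihilated by $Q$ for $0<|y|<2r$. By
Lemma~\ref{holmgren}(b), $L_\varphi\in\mathcal I$. Hence, in $V$,
\begin{equation}\label{twosided}
L=MB=B^*M^*,
\end{equation}
where the second equality uses $L=L^*$. The coefficients of $M$ and $M^*$ are
supported in $G$.

We show that $M^*$ is also divisible by $B$ on the right. Write
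$B=b_1\cdots b_k$ with irreducible $b_i$. Suppose that $M^*=M_ib_1\cdots b_i$
near $x_0$ for some $0\le i<k$, with the coefficients of $M_i$ supported in
$G$. Cancelling in \eqref{twosided} gives $B^*M_i=Mb_{i+1}\cdots b_k$. If
$b_{i+1}(z)=0$, then $u=M_ie^{iz\cdot x}$ solves $B^*u=0$ and vanishes where
$\nu\cdot(x-x_0)>0$. By Lemma~\ref{holmgren}(a), $u$ vanishes in a ball about
$x_0$ that does not depend on $z$. For $\varphi$ supported in this ball, the
polynomial $(M_i)_\varphi$ therefore vanishes on the complex zero set of
$b_{i+1}$. By the Nullstellensatz it is divisible by $b_{i+1}$. Induction gives
\[
L=B^*NB\quad\text{near }x_0,
\]
with the coefficients of $N$ supported in $G$. Comparing orders inside
$\Omega$, we obtain $2\deg B\le\deg Q$.

For $\Lambda_1,\Lambda_2\in\mathcal I$, the distribution
$\Lambda_1\Lambda_2^*K$ lies behind both $\nu$ and $-\nu$. Near the origin it
is thus supported at the origin, and Lemma~\ref{operator}(c) shows that $Q$
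divides $\Lambda_1\Lambda_2^*$. Taking greatest common divisors, $Q$ divides
$BB^*$. The bound on the degree gives $Q=cBB^*$ with $c\ne0$. Cancellation then
gives $N=c$ in $\Omega$ near $x_0$.

It remains to show that $B\in\mathcal I$. For $\psi\in C_c^\infty(\Omega)$, the
distribution $u=N(BK*\psi)$ is supported in $G$ and satisfies $B^*u=\psi=0$
near $x_0$. By Lemma~\ref{holmgren}(a), $u=0$ near $x_0$. So the smooth
function $BK*\psi$ vanishes in $\Omega$ near $x_0$, and hence at $x_0$. As
$\psi$ is arbitrary, $BK=0$ on $x_0-\Omega\supset Y_r$.
Lemma~\ref{holmgren}(b) completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{rigid}}

Let $L$ and $Q$ be as in Lemma~\ref{operator}. Since $G$ is a $C^1$ domain,
Proposition~\ref{factor} gives an operator $B_\nu$ for every noncharacteristic
unit vector $\nu$.

\medskip\noindent
\emph{Step 1: each factor of $Q$ has a direction.}
Let $q$ be an irreducible factor of $Q$ over $\mathbb C$, and put $F=(Q/q)K$.
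Then $qF=\delta$ near the origin. The origin is not isolated in $\supp F$, for
otherwise $q$ would have a polynomial inverse. Hence the set $\Sigma$ of limit
points of $y/|y|$, as $y\to0$ in $\supp F\setminus\{0\}$, is nonempty.

The factor $q$ divides $B_\nu$ or $B_\nu^*$. If it divides $B_\nu^*$, then
$B_\nu$ divides $Q/q$, so $F$ lies behind $\nu$. If it divides $B_\nu$, then
$F$ lies behind $-\nu$. Thus
\begin{equation}\label{signs}
q\mid B_\nu\ \Rightarrow\ \nu\cdot\theta>0\text{ on }\Sigma,\qquad
q\mid B_\nu^*\ \Rightarrow\ \nu\cdot\theta<0\text{ on }\Sigma .
\end{equation}
If $\Sigma$ contained two points $\theta\ne\theta'$, a noncharacteristic $\nu$
close to the direction of $\theta-\theta'$ would contradict \eqref{signs}. So
$\Sigma$ is a single point $\theta$.

\medskip\noindent
\emph{Step 2: $q$ is a multiple of $\partial_\theta+\lambda$.}
The estimate below is the classical one from G\aa rding's theory of hyperbolic
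equations \citep{garding}. Choose coordinates $y=(t,y')$ with $\theta=(1,0)$,
and write $z=(\tau,z')$. Given $\eta>0$, the support of $F$ near the origin
lies in $\{|y'|\le\eta t\}$. Cutting $F$ off in the variable $t$, we obtain a
compactly supported $F_1$ with $qF_1=\delta+w$, where
\[
\supp w\subset\{\rho\le t\le2\rho,\ |y'|\le\eta t\}
\]
for some $\rho>0$. At a complex zero $z$ of $q$ we have $\hat w(z)=-1$. The
Paley--Wiener--Schwartz bound on $\hat w$ therefore gives
\begin{equation}\label{zeros}
-\Im\tau\le\eta|\Im z'|+C_\eta\log(2+|z|)\qquad\text{whenever }q(z)=0.
\end{equation}

Let $k=\deg q$. By Hurwitz's theorem, every zero of the principal part of $q$
is a limit of points $z_R/R$ with $q(z_R)=0$ and $R\to\infty$. Since $\eta$ is
arbitrary, \eqref{zeros} shows that these zeros satisfy $\Im\tau\ge0$. They
form a complex cone, so they satisfy $\tau=0$. Thus, up to a constant factor,
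\[
q(z)=\tau^k+a_1(z')\tau^{k-1}+\dots+a_k(z'),\qquad\deg a_j\le j-1.
\]
Let $z'$ be real, let $\tau_1,\dots,\tau_k$ be the roots, and put
$\ell=\log(2+|z'|)$. The roots are $O(1+|z'|)$, so \eqref{zeros} gives
$\Im\tau_j\ge-C\ell$. Their sum is constant, hence $\Im\tau_j=O(\ell)$. Now
\[
\Re\sum\tau_j^2=\sum|\tau_j|^2-2\sum(\Im\tau_j)^2 .
\]
The left side equals $\Re(a_1^2-2a_2)$, with $a_2=0$ if $k=1$, so it is affine
in $z'$. It is bounded below by $-C\ell^2$, so it is constant. It follows that
$|\tau_j|=O(\ell)$, and all the polynomials $a_j$ are constant. Since $q$ is
irreducible, $k=1$.

Normalize $q=\partial_\theta+\lambda$, and let $E_q$ be the measure
$e^{-\lambda t}dt$ on the ray $\{t\theta:t\ge0\}$. Near the origin,
$q(F-E_q)=0$, and $F-E_q$ vanishes for $t<0$. So $F=E_q$ near the origin.

\medskip\noindent
\emph{Step 3: $K$ is zonotopal near the origin.}
Since $Q=Q^*$, the operator $q^*=\partial_{-\theta}+\bar\lambda$ divides $Q$
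with the same multiplicity as $q$. Near the origin $(Q/q^*)K=\tilde E_q$ is
carried by the opposite ray. So $q^*$ is not proportional to $q$, which means
that $\Re\lambda\ne0$. We can thus write
\[
Q=c\prod_{j=1}^nq_jq_j^*,\qquad q_j=\partial_{\theta_j}+\lambda_j,\quad c\in\R,
\]
where $\theta_j$ is the direction given to $q_j$ in Step 1.

The distribution $K_j=\prod_{i\ne j}q_iq_i^*K$ is positive definite. Adding the
identities $cq_j^*K_j=E_{q_j}$ and $cq_jK_j=\tilde E_{q_j}$ gives
\[
2c\,(\Re\lambda_j)\,K_j=E_{q_j}+\tilde E_{q_j}\qquad\text{near the origin.}
\]
The right side is carried by a line, on which it has a continuous density
$\kappa$ with $\kappa(0)=1$ and $|\kappa(t)|=e^{-|t|\Re\lambda_j}$. Testing
with product functions shows that $\kappa/(c\Re\lambda_j)$ is positive definite
on a small interval. Hence $c\Re\lambda_j>0$ and $|\kappa|\le1$ there. It
follows that $\Re\lambda_j>0$ and $c>0$, so $Q$ has the form \eqref{zono}.

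Let $K_0$ be $c^{-1}$ times the convolution of all the measures $E_{q_j}$ and
$\tilde E_{q_j}$. Its Fourier transform is $1/Q$. By \eqref{signs}, $B_\nu$ is
a constant multiple of $P_\eps$ with $\eps_j=\sign(\theta_j\cdot\nu)$. So both
$P_\eps K$ and $P_\eps K_0$ lie behind $\nu$. Their difference is annihilated
by $P_\eps^*$ near the origin, and it vanishes near the origin by
Lemma~\ref{holmgren}(a).

The finitely many polynomials $P_\eps$ that arise in this way have no common
complex zero. Indeed, given $z$, there is a noncharacteristic $\nu$ with
$\eps_j\theta_j\cdot\Im z\le0$ for all $j$. Then every factor $q_j^{\eps_j}(z)$
has positive real part. By the Nullstellensatz these $P_\eps$ generate the unit
ideal, so $K=K_0$ near the origin.

In particular $K_0$ is bounded near the origin. Its Fourier transform $1/Q$ is
nonnegative, hence integrable, and so the $\theta_j$ span $\R^d$. As $K$ is
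real, the uniqueness of $Q$ in Lemma~\ref{operator}(c) shows that $Q$ is even.
Thus $K_0$ is the covariance of a zonotopal field.

\medskip\noindent
\emph{Step 4: equality on $G-G$.}
Suppose that $G$ is $\Theta$-convex, and let $L_0$ and $H'$ be defined from
$K_0$. Let $V$ be a ball so small that $K=K_0$ on $V-V$, and let
$f\in C_c^\infty(V)$.

We first check that $Lf\in H'$. Let $\rho$ be a smooth probability density with
small support, and put $\psi=Lf*\rho$ and $u=K*\psi*\tilde\rho$. Let $\mu$ be
the spectral measure of $K$, and $e=\int|\hat\psi|^2d\mu$. Then
$\|u\|_G^2\le\int|\hat\psi\hat\rho|^2d\mu\le e$, and
\[
e=(Lf)(\bar u)=\langle f,u\rangle_G\le\|f\|_G\sqrt e.
\]
Since $\psi$ is supported in $V$, we have $\|\psi\|_{H'}^2=e\le\|f\|_G^2$.
Letting $\rho\to\delta$, Fatou's lemma gives $Lf\in H'$.

Both $K_0*Lf$ and $K_0*L_0f$ equal $f$ on $\Omega\cap V$. By
Lemma~\ref{density}, $Lf=L_0f$, and a partition of unity gives $L=L_0$. For
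$\psi\in C_c^\infty(\Omega)$, the smooth function $h=(K-K_0)*\psi$ now
satisfies $Lh=\psi-\psi=0$. So $\|h\|_G=0$, and $h$ vanishes on $G$. Thus
$K=K_0$ on $G-\Omega$, and by continuity on $G-G$. Together with
Theorem~\ref{formula}, this also proves the last assertion. \qed

\subsection{Proof of Theorem~\ref{pairs}}

Sufficiency is Theorem~\ref{formula}. Suppose that the likelihood is local. The
polynomial in \eqref{markov} satisfies $QK=\delta$, so it is the operator $Q$
of Lemma~\ref{operator}(c). By the preceding proof, $X$ is zonotopal.

For $x\in\partial G$ with outer normal $\nu(x)$, put
\[
\eps_j(x)=\sign(\theta_j\cdot\nu(x)),\qquad
C(x)=\sum_j[0,\infty)\,\eps_j(x)\theta_j .
\]
We first prove that
\begin{equation}\label{cone}
(x+C(x))\cap\Omega=\emptyset,\qquad x\in\partial G.
\end{equation}
In an arbitrarily small neighbourhood of $x$, choose a boundary point $x_1$
with the largest number of nonzero signs. Then $\eps(\cdot)$ is constant near
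$x_1$, and $C(x_1)\supset C(x)$. As $\Omega$ is open, it is enough to prove
\eqref{cone} when $\eps(\cdot)$ has a constant value $\eps$ on
$\partial G\cap V$, for a ball $V$ about $x$.

Put $R=\prod_{\eps_j\ne0}q_j^{\eps_j}$ and write $Q=R^*SR$. If $\eps_j=0$, then
$\partial_{\theta_j}\one_G=0$ in $V$. So the factors of $S$ commute with
$\one_G$ there. The inverse of $R$ is convolution with a finite measure $E$
carried by $C=C(x)$. For $f\in C_c^\infty(V)$, let
\[
T=P_\eps^*(\one_GP_\eps f)=R^*S(\one_GRf)\in H'.
\]
Then $K*T=f-E*(\one_{G^c}Rf)$. A segment in $V$ with direction in
$C\setminus\{0\}$ can cross $\partial G$ only outwards, so $K*T=f$ on
$\Omega\cap V$. The distribution $Lf=Q\Pi_Gf\in H'$ has the same property, and
Lemma~\ref{density} gives $Lf=T$. Thus $L=R^*\one_GSR$ in $V$.

Let $\psi\in C_c^\infty(\Omega)$. Since $SRK=\tilde E$, we have
$R^*(\one_G\,(\tilde E*\psi))=L(K*\psi)=0$ near $x$. The normal $\nu(x)$ is
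noncharacteristic for $R^*$, and $x+Y_r$ misses $G$ for small $r$. By
Lemma~\ref{holmgren}(a) and continuity, $(\tilde E*\psi)(x)=0$. Hence $E$
vanishes on $\Omega-x$.

To obtain \eqref{cone}, we check that $\supp E=C$. The measure $E$ is the image
of a measure $e^{-\lambda'\cdot t}dt$ on an orthant under
$t\mapsto\sum_{\eps_j\ne0}t_j\eps_j\theta_j$, where $\lambda'_j$ is $\lambda_j$
or $\bar\lambda_j$. The fibre $\Delta_y$ over a relative interior point $y$ of
$C$ is a compact polytope of full dimension in the affine fibre. The density of
$E$ on the span of $C$, at the point $sy$ with $s>0$, is a positive multiple of
$\int_{\Delta_y}e^{-s\lambda'\cdot t}dt$. This is an entire function of $s$,
nonzero at $s=0$. So the density is nonzero almost everywhere on $C$, and
\eqref{cone} follows.

Now let $\widehat G=\{t\in\R^n:\sum t_j\theta_j\in G\}$. It has $C^1$ boundary,
with outer normal proportional to $(\theta_j\cdot\nu)_j$. Let $D$ be a bounded
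open box meeting $\widehat G$, and choose $s\in D$ with
$\sum s_j\theta_j\in\Omega$. Let $\Phi(t)=\sum\phi_j(t_j)$, where $\phi_j$ is
smooth, tends to infinity at both ends of the $j$th side of $D$, and satisfies
$\sign\phi_j'(t_j)=\sign(t_j-s_j)$.

On each component of $\widehat G\cap D$, the function $\Phi$ attains its
minimum at some point $t$, which is a local minimum on $\widehat G$. Suppose
that $t\ne s$. Then $t\in\partial\widehat G$, and $-\nabla\Phi(t)$ is a
positive multiple of the outer normal. For $x=\sum t_j\theta_j$ this gives
$\eps_j(x)=\sign(s_j-t_j)$. So $\sum s_j\theta_j\in x+C(x)$, contrary to
\eqref{cone}. Hence every component contains $s$, and $\widehat G\cap D$ is
connected.

The intersection of $\widehat G$ with a compact box is a decreasing
intersection of closures of such sets, so it is connected or empty. The same
holds for its image $G\cap\sum J_j\theta_j$. Translations can be absorbed into
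the $J_j$, because the $\theta_j$ span $\R^d$. Thus $G$ is $\Theta$-convex.
\qed

\subsection{Proof of Theorem~\ref{corners}}

If $Q=|P|^2$ is a factorization in the direction $\nu$, then the zeros of
$\tau\mapsto P(\xi+\tau\nu)$ lie in the upper half-plane. Hence
\begin{equation}\label{stable}
|P(\xi-it\nu)|^2\ge Q(\xi)\ge\inf Q>0,\qquad t\ge0 .
\end{equation}

\noindent\emph{Sufficiency.}
For a closed set $D$ put $L_D=Q\Pi_D$. Call $D$ \emph{good} if
$\supp L_Df\subset\supp f$ for all $f\in C_c^\infty$. Let $D$ be a half-plane
with outer normal $\nu$ as above. By \eqref{stable} and the Paley--Wiener
theorem, $T\in H'$ is supported in $D$ if and only if $(P^*)^{-1}T\in L^2$ is.
So $\Pi_D=P^{-1}\one_DP$ and $L_D=P^*\one_DP$, and $D$ is good.

Suppose that $D\subset D'$, that $D'$ is good, and that the two sets agree near
$\supp f$. Then $\Pi_{D'}f\in H_D$, so $L_Df=L_{D'}f$. Also $L_Df=0$ if
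$\supp f$ misses $D$. Apply these facts, with a partition of unity, to a wedge
$D$ that is the intersection of two good half-planes. They give
$\supp L_Df\subset\supp f$ whenever $\supp f$ misses the vertex. Of two test
functions with disjoint supports, at least one misses the vertex. Since $L_D$
is symmetric, the wedge is good.

A polygon cut out by good half-planes agrees near each of its points with one
of these half-planes or wedges, so it is good. The body $G$ is the intersection
of its supporting half-planes at the points with a unique supporting line. It
is therefore a decreasing intersection of good polygons $D_i$. Then
$\Pi_{D_i}\to\Pi_G$ strongly, so $G$ is good. By Lemma~\ref{density}, the
likelihood is local.

\medskip\noindent\emph{Necessity.}
Let $\nu$ be the normal at a point with a unique supporting line. Choose
coordinates with $\nu=(0,1)$, and let $2k$ be the degree of $Q(\xi_1,\tau)$ in
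$\tau$. Comparing with a fixed generic value of $\xi_1$ in \eqref{tempered}
gives
\begin{equation}\label{lower}
Q(\xi_1,\tau)\ge c\,(1+|\xi_1|)^{-N}(1+\tau^2)^k,\qquad\xi_1,\tau\in\R .
\end{equation}
Let $U$ be the product, with multiplicities, of those irreducible factors of
$Q$ that have a zero with $\xi_1\in\R$ and $\Im\tau>0$. Every irreducible
factor depending on $\tau$ occurs, with its full multiplicity, in $U$ or in
$U^*$. It suffices to show that $U$ and $U^*$ are coprime. Then
$Q=a(\xi_1)UU^*$ with $a>0$, and $P=bU$ is the required polynomial, where
$|b|^2=a$.

We first show that
\begin{equation}\label{gap}
\Lambda K=0\text{ on }\{|y|<r,\ y_2>0\}\quad\Longrightarrow\quad U\mid\Lambda .
\end{equation}
For $y_2>0$, the Fourier transform of $\Lambda K$ in $y_1$ is
\[
\beta(\xi_1,y_2)=i\sum_{\Im\tau>0}\operatorname{Res}\,
e^{iy_2\tau}\frac{\Lambda(\xi_1,\tau)}{Q(\xi_1,\tau)}.
\]
By \eqref{lower}, the poles are polynomially bounded in $\xi_1$. Integration
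around a half-disc containing them bounds $\beta$ polynomially, uniformly in
$y_2\ge0$. Letting $y_2\downarrow0$, we see that $\beta(\cdot,0)$ is orthogonal
to all Schwartz functions with spectrum in $(-r,r)$.

We apply the Sturm--Hurwitz argument. The real and imaginary parts of
$\beta(\cdot,0)$ are semialgebraic, so each has finitely many sign changes.
Test each against a polynomial with the same signs, multiplied by a nonzero,
nonnegative Schwartz function with small spectrum. The latter has isolated
zeros, so $\beta(\cdot,0)=0$ almost everywhere. The same applies with
$\tau^j\Lambda$ in place of $\Lambda$, for every $j$. Hence $\Lambda/Q$ has no
pole with $\Im\tau>0$ for almost every $\xi_1$. On the other hand, each
irreducible factor of $U$ has a zero with $\Im\tau>0$ for an interval of values
of $\xi_1$. Coprime polynomials in two variables have finitely many common
zeros. So no such factor remains in the denominator of $\Lambda/Q$ in lowest
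terms, which proves \eqref{gap}. There are now three cases.

\emph{The direction $\nu$ is noncharacteristic.} By Proposition~\ref{factor}
and \eqref{gap}, $Q=cBB^*$ with $U\mid B$. So $UU^*$ divides $Q$. Since factors
enter $U$ with their full multiplicity, $U$ and $U^*$ are coprime.

\emph{The direction $\nu$ is normal to an edge.} Let $V$ be a small disc about
an inner point of the edge, and let $\varphi\in C_c^\infty(V)$. Changing
$\varphi$ away from the edge changes $L_\varphi$ by a constant multiple of $Q$.
So, in computing $L_\varphi K$ off the origin, we may take $\varphi$ supported
arbitrarily close to the edge. Lemma~\ref{operator}(b) then shows that
$L_\varphi K$ vanishes on a half-disc. By \eqref{gap}, $L=MU=U^*M^*$ in $V$.

Put $R=Q/U^*$. For $f\in C_c^\infty(V)$, the function $v=K*Lf$ belongs to $H$
and equals $f$ in $\Omega$, while $Rv=M^*f$ vanishes outside $G$. Suppose that
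$U$ and $U^*$ have a common factor. Then $R$ has degree less than $k$ in
$\tau$. By \eqref{lower} and the Cauchy--Schwarz inequality,
$R\hat v\,\hat\varphi_1(-\xi_1)$ is integrable for every
$\varphi_1\in C_c^\infty(\R)$. So $\int Rv\,\varphi_1(x_1)\,dx_1$ is continuous
in $x_2$. It follows that $Rf=0$ on the edge for all $f$, which is impossible.

\emph{The remaining case.} If $\nu$ is not normal to an edge, it is a limit of
normals $\nu_i\ne\nu$ at points with a unique supporting line. There are
finitely many characteristic directions, so $Q$ factorizes in the direction
$\nu_i$ for large $i$. As $Q$ has finitely many divisors up to constants, one
polynomial $P$ serves for infinitely many $i$. Passing to the limit in
\eqref{stable} shows that it serves for $\nu$. \qed

\end{document}
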